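\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GE}{\textsc{Geometric Elimination}}
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}

\title{A One-Lemma Proof of the Optimal Sample Complexity\\ of Learning a Best Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hassidim, Kupfer and Singer proved that $(1+o(1))\frac{n}{2\epsilon^2}\log\frac1\delta$ samples suffice to
$(\epsilon,\delta)$-\texttt{PAC} learn the best of $n$ arms, as $\delta\to0$ with $n>1/\delta$. We give a
proof of about one page that uses only the inequalities of Hoeffding and Markov.
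\begin{itemize}
\item The algorithm repeats one step: sample the remaining arms and keep a fixed fraction of them.
The analysis has one lemma, which compares the best arm with the \emph{average} of $k$ inferior arms.
\item The condition $n>1/\delta$ is not needed. The bound holds when $n\to\infty$ and $\delta\to0$ at
arbitrary relative rates.
\end{itemize}
With other parameters the same algorithm uses at most $\frac{7n}{\epsilon^2}\log\frac1\delta$ samples, for all
$n$ and all $\delta\le0.05$.
\end{abstract}

\section{INTRODUCTION}

A learner is given a set $A$ of $n$ arms. Each sample of an arm $a$ is an independent draw from an unknown
distribution on $[0,1]$ with mean $\mu(a)$.\footnote{Our upper bounds use boundedness only through
Hoeffding's inequality, so they also hold for sub-Gaussian arms with variance proxy $1/4$. All logarithms
are natural.} For $S\subseteq A$ write $\mu^\star(S)=\max_{a\in S}\mu(a)$. Given
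$\epsilon,\delta\in(0,1)$, an algorithm \emph{$(\epsilon,\delta)$-learns a best arm} if on every instance,
with probability at least $1-\delta$, its output has mean at least $\mu^\star(A)-\epsilon$. Its
\emph{sample complexity} is the largest number of samples it can take.

The benchmark comes from Hoeffding's inequality \cite[Theorem~2]{H63}: if $X$ is a sum of independent random
variables that lie in intervals of lengths $c_1,\dots,c_r$, then for $\eta>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big[X-\E X\ge\eta\big]\le\exp\Big(-2\eta^2\Big/\textstyle\sum_j c_j^2\Big).
\end{equation}
Thus $\frac{1}{2\epsilon^2}\log\frac1\delta$ samples bound the one-sided error of a single arm by $\epsilon$
with confidence $1-\delta$. The \textsc{Median Elimination} algorithm of Even-Dar, Mannor and
Mansour~\cite{EMM06} learns a best arm at a cost per arm that is a large constant times this number. The main
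theorem of Hassidim, Kupfer and Singer \cite[Theorem~3]{HKS20} lowers the constant to $1+\lambda$, for any
$\lambda>0$, provided $\delta<\delta_0(\lambda)$ and $n>1/\delta$.

Their proof combines a screening pass, a multi-round elimination procedure, a random reserve of arms, and a
final uniform comparison. It distinguishes instances with few and with many nearly optimal arms, and it needs a
second layer of concentration bounds for the number of badly estimated arms. This leads us to ask:
\begin{center}
\emph{Does plain repeated elimination already achieve the optimal constant?}
\end{center}

\paragraph{Main contribution.}
It does, for the following reason. Comparing two empirical means costs a factor of $2$ in the exponent of
\eqref{eq:hoeffding}, since both are noisy. But if a round keeps at least $k$ arms and all of them are bad,
then the best arm has lost to the average of $k$ bad arms. That comparison costs only a factor of $1+1/k$.
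From this observation we obtain:
\begin{enumerate}
\item Sample complexity $(1+\lambda)\frac{n}{2\epsilon^2}\log\frac1\delta$ for all $\delta<\delta_0(\lambda)$
and $n\ge n_0(\lambda)$ (Theorem~\ref{thm:main}). This contains the full guarantee of
\cite[Theorem~3]{HKS20}, attained by a simpler algorithm than theirs. When $n$ and $\delta$ are unrelated it
improves \cite[Theorem~2]{HKS20} by a factor of $4$.
\item Sample complexity $\frac{7n}{\epsilon^2}\log\frac1\delta$ for all $n$ and $\delta\le0.05$
(Theorem~\ref{thm:all}). The constant in \cite[Theorem~1]{HKS20} is $18$.
\end{enumerate}

\subsection{Related work}

\paragraph{Elimination algorithms.}
The outline of our analysis is that of \textsc{Median Elimination}~\cite{EMM06}: follow the best surviving
mean, allow it geometrically decreasing losses, and control each round by Markov's inequality. Two ideas come
from \cite{HKS20}. One is to keep so few arms that the first round dominates the cost. The other is that, when
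arms are plentiful, almost all of the tolerance $\epsilon$ can be spent on the error of the best arm. Our
averaging step is a shorter way to carry out the second idea.

\paragraph{Analysis of a single round.}
The case $k=1$ of Lemma~\ref{lem:round} is the familiar pairwise argument used for \textsc{Sequential Halving}
by Karnin, Koren and Somekh~\cite{KKS13}. Zhao, Stephens, Szepesv\'ari and Jun~\cite{ZSSJ23} analyze that
algorithm for $\epsilon$-best arms, without sharp constants. Applying Markov's inequality to a count of
$k$-subsets is a classical route to tail bounds; see Schmidt, Siegel and Srinivasan~\cite{SSS95}. What we add is
to combine this count with an average over each subset. We know of no earlier proof of the optimal constant
along these lines.

\paragraph{Lower bounds.}
Mannor and Tsitsiklis~\cite{MT04} showed that order $\frac{n}{\epsilon^2}\log\frac1\delta$ is necessary, and
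\cite[Theorem~4]{HKS20} shows that the constant $\frac12$ is optimal among elimination algorithms. For
arbitrary algorithms the same constant already follows from the work of Kaufmann, Capp\'e and Garivier; see
the remark closing Section~2.1 of~\cite{KCG16}.

\subsection{Paper organization}
Section~\ref{sec:ge} describes and analyzes the algorithm, and Section~\ref{sec:main} chooses its parameters.
Section~\ref{sec:lower} recalls the matching lower bound, which the other sections do not use.

\section{GEOMETRIC ELIMINATION ALGORITHM}\label{sec:ge}

Each round divides the number of arms by $q^4$ and multiplies the number of samples per arm by $q^3$. Ties are
broken arbitrarily. All remaining arms are sampled equally often and no discarded arm returns, so this is an
elimination algorithm in the sense of~\cite{HKS20}.

\begin{algorithm}[H]
\caption{\GE}
\begin{algorithmic}[1]
\REQUIRE arms $A_0=A$, integers $q\ge2$ and $m\ge1$
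\FOR{$i=0,1,2,\dots$, as long as $|A_i|>1$}
\STATE draw $q^{3i}m$ fresh samples of every arm in $A_i$
\STATE $A_{i+1}\leftarrow$ the $\lceil |A_i|/q^4\rceil$ arms of $A_i$ with the largest empirical means in
this round
\ENDFOR
\ENSURE the remaining arm
\end{algorithmic}
\end{algorithm}

\paragraph{Sample complexity.} For large $q$ almost all samples are drawn in round $0$.

\begin{claim}\label{clm:cost}
\GE{} draws at most $\frac{q+1}{q-1}\,nm$ samples.
\end{claim}

\begin{proof}
We have $|A_i|=\lceil n/q^{4i}\rceil$. Round $i$ takes place only if $n/q^{4i}>1$, and then
$|A_i|\le2n/q^{4i}$. The total is therefore at most
$nm\big(1+2\sum_{i\ge1}q^{-i}\big)=\frac{q+1}{q-1}\,nm$.
\end{proof}

\paragraph{Likelihood of keeping a good arm.} The next lemma bounds the loss in one round. The integer $k$
appears only in the analysis.

\begin{lemma}\label{lem:round}
Sample each arm of a set $S$ of $N$ arms $\ell$ times, and let $S'$ consist of the $s$ arms with the largest
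empirical means. For every $\eta>0$ and every integer $1\le k\le s$,
\[
\Pr\big[\mu^\star(S')<\mu^\star(S)-\eta\big]\le
\Big(\frac{kN}{s}\Big)^{k}\exp\Big(-\frac{2\ell\eta^2}{1+1/k}\Big).
\]
\end{lemma}

\begin{proof}
Fix a best arm $b$ of $S$, call $a\in S$ \emph{bad} if $\mu(a)<\mu(b)-\eta$, and let $\hat\mu$ denote empirical
means. For each fixed set $K$ of $k$ bad arms, put
\[
X_K=\frac1k\sum_{a\in K}\hat\mu(a)-\hat\mu(b).
\]
Then $\E X_K<-\eta$. Moreover, $X_K$ is a sum of independent terms, of which $k\ell$ lie in intervals of
length $1/(k\ell)$ and $\ell$ lie in intervals of length $1/\ell$. The squared lengths add up to
$(1+1/k)/\ell$, so \eqref{eq:hoeffding} gives
\[
\Pr[X_K\ge0]\le\exp\Big(-\frac{2\ell\eta^2}{1+1/k}\Big).
\]

If $\mu^\star(S')<\mu(b)-\eta$, then every arm of $S'$ is bad and was ranked above $b$. Hence $X_K\ge0$ for
all $\binom sk$ subsets $K\subseteq S'$ of size $k$. There are at most $\binom Nk$ sets $K$ in all, so
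Markov's inequality yields
\[
\Pr\Big[\#\{K:X_K\ge0\}\ge\tbinom sk\Big]\le
\frac{\binom Nk}{\binom sk}\exp\Big(-\frac{2\ell\eta^2}{1+1/k}\Big).
\]
Finally, $\binom Nk\le N^k$ and $\binom sk\ge(s/k)^k$.
\end{proof}

Only round $0$ needs a large $k$. Later rounds have so many samples per arm that $k=1$ suffices.

\begin{claim}\label{clm:correct}
For any integer $1\le k\le\lceil n/q^4\rceil$, \GE{} $(\epsilon,\delta)$-learns a best arm when run with
\begin{equation}\label{eq:m}
m=\left\lceil\frac{1+1/k}{(1-1/q)^2}\cdot\frac1{2\epsilon^2}\,\log\frac{3(kq^4)^k}{\delta}\right\rceil .
\end{equation}
\end{claim}

\begin{proof}
Let $\eta=(1-1/q)\epsilon$, and say that round $i$ \emph{fails} if
$\mu^\star(A_{i+1})<\mu^\star(A_i)-\eta/q^i$. If no round fails, the mean of the output is within
$\sum_{i\ge0}\eta/q^i=\epsilon$ of $\mu^\star(A)$.

Put $C=(kq^4)^k$ and $p=\exp\big(-\frac{2m\eta^2}{1+1/k}\big)$, so that $p\le\frac{\delta}{3C}\le\frac12$ by
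\eqref{eq:m}. Every round uses fresh samples, so Lemma~\ref{lem:round} applies conditionally on $A_i$, with
$N/s\le q^4$. Round $0$ thus fails with probability at most $Cp$. For $i\ge1$ we use the lemma with $1$ in
place of $k$. Since $q^i\ge2i$, round $i$ fails with probability at most
\[
q^4\exp\big(-q^{3i}m\,(\eta/q^i)^2\big)\le q^4\exp\big(-2i\,m\eta^2\big)\le Cp^i .
\]
The probability that some round fails is at most $Cp+\sum_{i\ge1}Cp^i\le3Cp\le\delta$.
\end{proof}

\section{MATCHING THE HOEFFDING BOUND}\label{sec:main}

The main theorem follows by taking $k$ and $q$ to be the same large constant.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ there are $n_0$ and $0<\delta_0\le1/n_0$ such that the following holds for all
$\epsilon\in(0,1)$, all $\delta<\delta_0$ and all $n\ge n_0$, and in particular for all $n>1/\delta$. With
suitable $q$ and $m$, \GE{} $(\epsilon,\delta)$-learns a best arm and never draws more than
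\[
(1+\lambda)\frac{n}{2\epsilon^2}\log\frac1\delta
\]
samples.
\end{theorem}

\begin{proof}
For $n\ge n_0=q^5$ we may apply Claim~\ref{clm:correct} with $k=q$. The rounding in \eqref{eq:m} adds at most
$1\le2\cdot\frac{1}{2\epsilon^2}$, and $2+\log3<4$. By Claim~\ref{clm:cost} the number of samples is at most
\begin{equation}\label{eq:total}
\frac{(1+1/q)^2}{(1-1/q)^3}\cdot\frac{n}{2\epsilon^2}\Big(\log\frac1\delta+5q\log q+4\Big).
\end{equation}
Fix $q$ so large that the first factor is strictly less than $1+\lambda$. Then choose $\delta_0\le1/n_0$ small
enough to absorb the constant $5q\log q+4$.
\end{proof}

\paragraph{Explicit thresholds.}
For $\lambda<1$, the threshold $\delta_0=(\lambda/100)^{256/\lambda^2}$ from \cite[Section~4]{HKS20} works
here too. Take $q=\lceil15/\lambda\rceil\le16/\lambda$, so that $n_0\le(16/\lambda)^5\le1/\delta_0$. The first
factor in \eqref{eq:total} is at most $(1-1/q)^{-5}\le1+\frac5{q-5}\le1+\frac\lambda2$. For $\delta<\delta_0$
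we also have $5q\log q+4\le\frac{84}\lambda\log\frac{100}\lambda\le\frac\lambda3\log\frac1\delta$. It remains
to note that $(1+\frac\lambda2)(1+\frac\lambda3)\le1+\lambda$.

\subsection{Any Number of Arms}

With $k=1$, Claim~\ref{clm:correct} places no condition on $n$.

\begin{theorem}\label{thm:all}
Let $n\ge1$, $\epsilon\in(0,1)$ and $\delta\le0.05$. With $q=20$, and $m$ given by \eqref{eq:m} for $k=1$,
\GE{} $(\epsilon,\delta)$-learns a best arm using at most $\frac{7n}{\epsilon^2}\log\frac1\delta$ samples.
\end{theorem}

\begin{proof}
Correctness is Claim~\ref{clm:correct}. Let $L=\log\frac1\delta\ge\log20$. Then
$\log(3\cdot20^4/\delta)\le5.37L$ and $1\le0.34L$, so
$m\le\big(\frac{400}{361}\cdot5.37+0.34\big)L/\epsilon^2\le6.3L/\epsilon^2$. Now apply Claim~\ref{clm:cost},
noting that $\frac{21}{19}\cdot6.3<7$.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

For completeness we show that no algorithm improves on the constant $\frac12$. The argument is the standard
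change of measure of~\cite{KCG16}, and we claim no novelty for it.

Let $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Consider an algorithm that stops almost surely on every
instance, and let $T_a$ be the number of times it samples arm $a$. By \cite[Lemma~1]{KCG16}, for any two
Bernoulli instances with means $\mu,\mu'\in(0,1)^A$ and any event $E$ determined by the run,
\begin{equation}\label{eq:kcg}
\sum_{a\in A}\E_\mu[T_a]\;d\big(\mu(a),\mu'(a)\big)\ge d\big({\Pr}_\mu[E],{\Pr}_{\mu'}[E]\big).
\end{equation}
(For a randomized algorithm, condition on its coins and use the joint convexity of $d$.)

\begin{theorem}
Let $\epsilon<1/2$. On the instance in which every arm is a fair coin, any algorithm that
$(\epsilon,\delta)$-learns a best arm draws in expectation at least
\[
\frac{1-4\epsilon^2}{2\epsilon^2}\Big((n-1)\log\frac1\delta-n\log2\Big)
\]
samples.
\end{theorem}

\begin{proof}
Let $\mu\equiv\frac12$, let $p_a$ be the probability of returning $a$ under $\mu$, and fix
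$\theta\in(\epsilon,\frac12)$. Obtain $\mu'$ by raising the mean of $a$ to $\frac12+\theta$. The event $E$ that
$a$ is not returned has probability $1-p_a$ under $\mu$ and at most $\delta$ under $\mu'$. We have
$d(\frac12,\frac12+\theta)=\frac12\log\frac1{1-4\theta^2}\le\frac{2\theta^2}{1-4\theta^2}$ and
$d(x,y)\ge x\log\frac1y-\log2$, so \eqref{eq:kcg} gives
\[
\frac{2\theta^2}{1-4\theta^2}\,\E_\mu[T_a]\ge(1-p_a)\log\frac1\delta-\log2 .
\]
Sum over $a$, use $\sum_ap_a=1$, and let $\theta$ decrease to $\epsilon$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that the optimal sample complexity is
$(1+o(1))\frac n{2\epsilon^2}\log\frac1\delta$ as $\epsilon$, $\delta$ and $1/n$ tend to zero, whatever their
relative rates.

\end{document}
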